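\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newcommand{\ve}{\varepsilon}
\newcommand{\br}{\mathbb{R}}
\newcommand{\blr}{\boldsymbol{r}}
\newcommand{\spr}[2]{\left\langle #1; #2 \right\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\od}{\overline{\delta}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{claim}{Claim}

\newcommand{\pf}{{\it Proof:\;}}
\newcommand{\epf}{$\quad \bullet$}

\begin{document}

\title{Reactive Navigation among Moving and Deforming Convex Obstacles under Sharp Spacing Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a robot with maximal speed $v$ that must advance in a given direction among disjoint convex obstacles, which move and deform unpredictably but more slowly than the robot. Matveev, Hoy and Savkin guaranteed perpetual drift in the plane if a region attached to each obstacle, its extended hat, is free of the other obstacles. We show that the extension can be discarded. In any dimension, a memoryless law with the same kind of sensor and fast enough sampling succeeds if the plain hats are free of the other obstacles and, initially, of the robot. Its drift rate is optimal, and in the plane no smaller convex exclusion zone supports this rate. For progress on the average, even the hats may be occupied. Let the obstacles be planar and of bounded diameter, and let every point be covered by at most $k$ hats of angle $\delta\le\pi/4$ that belong to flat obstacles. Then a second law, which uses memory and the distances to the two nearest obstacles, advances at a mean speed of order $v\delta/(k+1)$, provided that the obstacle speeds are below a small multiple of this quantity. Both orders are optimal. In particular, slow enough fat obstacles in the plane need no spacing at all.
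\end{abstract}

\section{Introduction}
A robot that shares its workspace with unpredictable objects has to stay clear of them and still get somewhere. Safety is by now well understood. Progress is harder to guarantee, since a sequence of successful avoidance maneuvers may carry the robot backwards.

Global planners settle both issues at once, but they need a model of the future scene and are computationally hard \cite{Canny}. Local planners and reactive controllers, surveyed in \cite{Survey}, need much less. Velocity obstacles \cite{FS} rely on the velocities of the obstacles. The laws of \cite{MWS,SW} come with rigorous proofs and treat well separated obstacles one at a time. Dense scenes are addressed by modulation of a nominal vector field in \cite{HSB,DK}. Control barrier functions \cite{Ames,GCE} certify safety, and recent work covers maneuvering obstacles and set-valued measurements \cite{Sah,Wu}.

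The closest earlier result is due to Matveev, Hoy and Savkin \cite[Theorem~5.1]{MHS}; see also their journal article \cite{MHS15}. It concerns smooth convex planar obstacles whose normal speeds are at most $v_o<v$. In front of each obstacle they place a {\it hat}, bounded by two tangents that make the angle $\pi/2-\delta$ with the desired direction, where $\delta>\arcsin(v_o/v)$. They enlarge it by two circular sectors to an {\it extended hat}. If the extended hats are always free of the other obstacles and the robot starts outside the hats, their law ensures a positive drift at every instant. They also give a scene of tightly spaced segments in which their law fails. We know of no later work that determines how much spacing is really needed.

This paper answers that question for perpetual drift, and up to absolute constants for mean drift in the plane.
\begin{itemize}
\item The plain hats suffice. This holds in any dimension, without smoothness, and with a bound on the outward speed only (Theorem~\ref{th.main}). The control law is new, but it is memoryless and uses the sensor of \cite{MHS}.
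\item No causal strategy has a better guaranteed drift rate. In the plane, no smaller convex region can serve in place of a hatted obstacle, and the critical angle $\arcsin(v_o/v)$ cannot be lowered even for mean drift (Theorem~\ref{th.neg}).
\item For planar obstacles of bounded diameter, mean drift survives when the hats overlap with multiplicity $k$, and only the hats of flat obstacles count. The admissible ratio $v_o/v$ is of the exact order $\delta/(k+1)$ for $\delta\le\pi/4$ (Theorems~\ref{th.mean} and \ref{th.neg}). Here we use a second law, with memory and a proximity sensor.
\end{itemize}

The hats come from \cite{MHS}, and several other ingredients are classical. The first law is a barrier-type law built on separating hyperplanes, as in \cite{AK,TO}; what is specific to it is the restriction on their normals. Its motions are defined by sampling, following \cite{KS}. The second law combines boundary following with return to a line \cite{LS} and doubling search \cite{BCR}. Staggered walls, and the benefit of fat obstacles, are familiar from online navigation in static scenes \cite{PY,BRS}.

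Section~2 sets up the problem and Section~3 describes the two laws. Section~4 deals with collision avoidance. Section~5 contains the counterexamples and the main results, which are illustrated in Section~6 and summarized in Section~7. All theorems are proved in Appendices~A--C.

We use the following notation.
\\ $\spr{\cdot}{\cdot}$, $|\cdot|$, $B$ --- the inner product, the norm and the closed unit ball of $\br^d$;
\\ $h_O(n):=\max_{q\in O}\spr{n}{q}$ --- the support function of $O$;
\\ $a_+:=\max\{a,0\}$ --- the positive part of $a$.

\section{Problem Setup}
A point robot $\blr(t)\in\br^d$, $d\ge2$, is controlled by its velocity $\vec v=\dot\blr$, where $|\vec v|\le v$. The desired direction is a unit vector $\vec f$. We write $x=\spr{\blr}{\vec f}$ and $y=\blr-x\vec f$. The robot must avoid the obstacles $O_1(t),\dots,O_N(t)$ and initially lies outside them. As in \cite{MHS}, the obstacles are divided into classes $C_i$ that the robot can tell apart; there may be just one class.

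\begin{assumption}\label{ass}
The obstacles are nonempty, compact, convex, pairwise disjoint, and continuous in $t$ in the Hausdorff metric. There are known numbers $v_o^i\in[0,v)$ such that
\begin{equation}\label{one}
O_j(t)\subset O_j(s)+v_o^i(t-s)B\qquad\forall\, t\ge s,\ j\in C_i .
\end{equation}
\end{assumption}
This is assumed throughout. We put $\od_i:=\arcsin(v_o^i/v)$ and omit $i$ if there is one class. The second law needs a common two-sided bound:
\begin{equation}\label{two}
O_j(t)\subset O_j(s)+v_o|t-s|B\qquad\forall\, t,s,j .
\end{equation}
For a smoothly deforming convex obstacle, the one-sided time derivatives of the support function are outward normal velocities of boundary points. Hence the bounds on the normal speeds in \cite{MHS} imply \eqref{one}.

A point $q$ of an obstacle is {\it visible} if the half-open segment $[\blr,q)$ meets no obstacle. The panoramic sensor of \cite{MHS} reports the visible points relative to the robot, together with their classes. The robot knows $\vec f$, but it is not told the velocities of the obstacles.

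\section{The navigation algorithms}
\subsection{Law I}
For $\delta\in(0,\pi/2)$ and a bounded set $F$, define
\begin{equation}\label{clear}
\begin{gathered}
\cN_\delta:=\{n:\ |n|=1,\ \spr{n}{\vec f}\ge-\cos\delta\},\\
c^\delta(\blr,F):=\max_{n\in\cN_\delta}\ \inf_{q\in F}\spr{n}{\blr-q}.
\end{gathered}
\end{equation}
We call $c^\delta$ the {\it clearance}. It measures how well $\blr$ is separated from $F$ by hyperplanes that do not face the robot head-on.

The parameters of the law are angles $\delta_i\in(0,\pi/2)$ and a threshold $c_\ast>0$. At each sampling instant, the following is done.
\begin{itemize}
\item {\it Facets.} The visible set is split into its connected components, called facets. Each of them lies on one obstacle. A facet $F$ of class $C_i$ is assigned the clearance $c^{\delta_i}(\blr,F)$. Let $c_{\min}$ be the infimum of these numbers.
\item {\it Normal.} If $c_{\min}\ge c_\ast$, then $\vec v:=v\vec f$. Otherwise we pick any facet with clearance at most $2c_{\min}$,\footnote{The factor $2$ allows for an infimum that is not attained. Any facet may be picked if $c_{\min}\le0$, which does not occur under the hypotheses of Theorem~\ref{th.main}.} and any maximizer $n$ in \eqref{clear} for this facet. Let $C_i$ be its class.
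\item {\it Control.} If $\spr{n}{\vec f}\ge v_o^i/v$, then $\vec v:=v\vec f$. Otherwise
\begin{equation}\label{law1}
\vec v:=v\sin\od_i\; n+v\cos\od_i\;\frac{\vec f-\langle\vec f;n\rangle n}{|\vec f-\langle\vec f;n\rangle n|}.
\end{equation}
\end{itemize}
The velocity is held until the next sampling instant. A {\it limit motion} is a locally uniform limit of such trajectories as the sampling period tends to zero. Sampling is also the reason given in \cite{MHS} for discarding unstable Filippov solutions.

\subsection{Law II}
Here $d=2$, $\vec f=(1,0)$, and the time unit is chosen so that $v=1$. The parameters are $\delta\in(0,\pi/4]$, a small $\nu>0$, and a bound $D>0$ on the diameters of the obstacles. Put
$$
n(\psi):=(-\cos\psi,\sin\psi),\qquad \tau(\psi):=(\sin\psi,\cos\psi).
$$
The robot measures its own displacement, the distance $\rho$ to a nearest obstacle, and the unit vector $n(\psi)$ directed from the nearest point to the robot. It also knows $\sigma$, the minimum of $D$ and the distance to the second nearest obstacle.

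A {\it step} is motion with a constant velocity for the time $\min\{\rho,D\}/4$, where $\rho$ is taken at its start. {\it Following with the sign $\pm$} is motion according to
\begin{equation}\label{follow}
\dot\blr=\pm\tfrac12\tau(\psi)+u\,n(\psi),\qquad u:=4\nu\operatorname{sat}\Big(3-\frac{2\rho}{\nu\sigma}\Big),
\end{equation}
where $\operatorname{sat}$ is the projection onto $[-1,1]$. At time $0$, and after each step or bypass, the robot reads $\psi\in(-\pi,\pi]$ and applies one of three rules.
\begin{itemize}
\item[{\bf R1}] If $\delta/8<|\psi|<3\pi/4$, it steps with the velocity $\frac12\operatorname{sgn}(\psi)\tau(\psi)+4\nu n(\psi)$.
\item[{\bf R2}] If $|\psi|\ge3\pi/4$, or if $|\psi|\le\delta/8$ and $\rho>\nu\sigma$, it steps with the velocity $\vec f$.
\item[{\bf R3}] If $|\psi|\le\delta/8$ and $\rho\le\nu\sigma$, it performs a bypass.
\end{itemize}
During a {\it bypass}, time and the displacement $(X,Y)$ are counted from its start, $\rho_0$ is the initial value of $\rho$, and $\psi$ is tracked continuously. There are three phases.
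\begin{enumerate}
\item {\it Search.} The robot follows with the sign $+$, and reverses the sign when $Y$ reaches, in turn, the levels $Y_m=(-2)^m\rho_0$, $m=0,1,\dots$ The phase ends at the first time $T_1$ when $|\psi|=\delta/2$. We describe the rest for $\psi(T_1)=\delta/2$; the other case is its mirror image.
\item {\it Advance.} It follows with the sign $+$ until the first time $T_2$ when $\psi=\pi-\delta/2$.
\item {\it Return.} This phase is skipped if $X(T_2)\ge\delta T_1/100$. Otherwise the robot keeps following until $Y\le0$ or $\psi=5\pi/4$.
\end{enumerate}

\section{Collision avoidance}
The safety of Law~I is tied to the spacing condition and is part of Theorem~\ref{th.main}. Law~II is safe whatever the spacing.

\begin{prop}\label{pr.safe}
There is an absolute constant $\kappa_0>0$ with the following property. Let $d=2$, $\delta\in(0,\pi/4]$ and $0<\nu\le\kappa_0\delta$. Suppose that \eqref{two} holds with $v_o\le\nu v$ and that the diameters of the obstacles never exceed $D$. Then Law~II makes finitely many switches in any finite time and generates a collision-free trajectory for all $t\ge0$.
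\end{prop}
The proof is given in Appendix~\ref{app.c}.

\section{Achieving the control objective}
Spacing will be expressed in terms of the {\it hatted obstacle}
$$
K^\delta(O):=\{\blr:\ c^\delta(\blr,O)\le0\}=\bigcap_{n\in\cN_\delta}\{\blr:\ \spr{n}{\blr}\le h_O(n)\}.
$$
In the plane, this set is bounded by the two tangents to $O$ with outer normals $n(\pm\delta)$ and by the arc of $\partial O$ with normals in $\cN_\delta$. So it is exactly the union of $O$ and its $\delta$-hat from \cite{MHS}.

\begin{definition}
Let $d=2$. An obstacle is {\em $\delta$-flat} if, at some time, its extent along $\vec f$ is less than $\tan\delta$ times its extent across $\vec f$. A scene has {\em $\delta$-multiplicity at most $k$} if no point ever lies in more than $k$ of the sets $K^\delta(O_j(t))$ with $\delta$-flat $O_j$.
\end{definition}
Thus multiplicity $0$ means that there are no flat obstacles, and it puts no restriction on the gaps.

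\subsection{Counterexamples}
The example in \cite{MHS} concerns one control law. Ours concern every {\it strategy}, that is, every rule that assigns to a moving scene a $v$-Lipschitz path whose restriction to $[0,t]$ depends only on the scene during $[0,t]$. A strategy may thus see all the obstacles and remember the past.

The scenes below move as a whole, by a {\it translation} $z(t)$ with $z(0)=0$ and speed at most $v_o=v\sin\od<v$. Given $\delta$, we say that a strategy is {\it defeated} if, under some translation, the robot either collides or violates $\dot x\ge v\sin(\delta-\od)$ on a set of times of positive measure.

\begin{thm}\label{th.neg}
Let $\delta\in(0,\pi/2)$.

{\bf i)} Let $\delta\ge\od$ and $d\ge2$. If the robot starts in the interior of $K^\delta(O)$ for an obstacle $O$, every strategy is defeated.

{\bf ii)} Let $\delta\ge\od$ and $d=2$. Let $O$ have nonempty interior, and let $Z$ be any compact convex set with $O\subset Z\subsetneq K^\delta(O)$. Then one can add two disjoint obstacles that miss $Z$ and coincide with their own hatted obstacles, and choose a start outside all three hatted obstacles, so that every strategy is defeated.

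{\bf iii)} Let $d=2$, let $k\ge0$ be an integer, and let $s>\tan\delta/\max\{k,\frac12\}$. For any $T>0$, there is a finite scene of $\delta$-multiplicity at most $k$, with diameters at most $2/\cos\delta$ and with a start outside all hatted obstacles, that has the following property. For every strategy, there is a translation under which the robot either collides or satisfies
\begin{equation}\label{upper}
x(T)-x(0)\le v\cos^2\od\;(s-\tan\od)\,T+\tan\delta+s .
\end{equation}
For $k=1$, all the hatted obstacles in this scene are pairwise disjoint.
\end{thm}
The proof is given in Appendix~\ref{app.b}.

\subsection{Main Results}
For $j\in C_i$, put $K_j(t):=K^{\delta_i}(O_j(t))$.

\begin{thm}\label{th.main}
Let $d\ge2$, and suppose that
\begin{enumerate}
\item[{\bf a)}] $K_j(t)\cap O_l(t)=\emptyset$ for all $t\ge0$ and $l\ne j$;
\item[{\bf b)}] $\blr(0)\notin K_j(0)$ for all $j$.
\end{enumerate}
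Then for any $T>0$ there is $\theta_T>0$ such that Law~I, with any sampling period $\theta\le\theta_T$, keeps the robot outside all the sets $K_j(t)\supset O_j(t)$ during $[0,T]$ and ensures there that
\begin{equation}\label{drift}
\langle\vec v(t);\vec f\rangle\ge\eta:=v\min_i\sin(\delta_i-\od_i).
\end{equation}
Limit motions exist. Each of them avoids the sets $K_j(t)$ for all $t\ge0$ and satisfies \eqref{drift} almost everywhere. In particular, the drift is positive if $\delta_i>\od_i$ for all $i$.
\end{thm}
The proof is given in Appendix~\ref{app.a}.

\begin{remark}\rm
{\bf i)} The hypotheses of \cite[Theorem~5.1]{MHS} imply a) and b) with the same angles, because an extended hat contains the hat. The rate obtained there is $v\min_i\sin(\delta_i-\Delta_i(0))$ with a tuning parameter $\Delta_i(0)>\od_i$, so it is less than $\eta$. We make no new claim about the control law of \cite{MHS} itself.

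{\bf ii)} Let there be one class and $\delta\ge\od$. By Theorem~\ref{th.neg}i), condition b) is necessary, apart from starts on the boundary of the hat. The rate $\eta$ cannot be increased: take a single ball and a start that is outside $K^\delta$ but interior to $K^{\delta'}$, with $\delta'>\delta$ close to $\delta$. In the plane, Theorem~\ref{th.neg}ii) shows that no smaller convex set can replace $K_j$ in a).

{\bf iii)} If $\delta<\od$, take $k=1$ and $\tan\delta<s<\tan\od$ in \eqref{upper}. Then a) and b) hold, yet any safe strategy can be driven arbitrarily far backwards. So $\od$ is the critical angle for mean drift as well.

{\bf iv)} The period $\theta_T$ is explicit; see \eqref{period}. One period serves for all time if the margin \eqref{margin} stays bounded away from zero.
\end{remark}

Theorem~\ref{th.neg}ii) shows that an intrusion into a hat can spoil perpetual drift. Drift on the average is much more robust.

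\begin{thm}\label{th.mean}
There are absolute constants $\kappa_0,\kappa_1,M>0$ with the following property. Let $d=2$ and $\delta\in(0,\pi/4]$. Suppose that the scene has $\delta$-multiplicity at most $k$, that the diameters of the obstacles never exceed $D$, and that \eqref{two} holds with
$$
v_o\le\nu v,\qquad \nu:=\frac{\kappa_0\delta}{k+1}.
$$
Then from any start outside the obstacles, Law~II avoids collisions and ensures that
\begin{equation}\label{mean}
x(t)-x(0)\ge\frac{\kappa_1\delta}{k+1}\,vt-MD\qquad\forall t\ge0 .
\end{equation}
\end{thm}
The proof is given in Appendix~\ref{app.c}.

\begin{remark}\rm
{\bf i)} The bound does not depend on the number of obstacles, the ratios of their sizes, or the widths of the gaps.

{\bf ii)} In \eqref{upper}, any $s>2\tan\delta/(k+1)$ may be used. So no strategy guarantees a mean speed above $2v\tan\delta/(k+1)$, and none guarantees a positive one if $\tan\od>2\tan\delta/(k+1)$. Thus both the admissible obstacle speed and the rate in \eqref{mean} are optimal up to absolute factors. We have not optimized these factors.

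{\bf iii)} The second nearest obstacle may be hidden from a panoramic sensor. If the gaps are known to be at least $g>0$, however small, $\sigma$ can be replaced by the constant $\min\{D,g/2\}$. The proofs and \eqref{mean} are unchanged.
\end{remark}

\section{Illustrations for special scenarios}
We take one class and put $\xi:=v_o/v$. The first two claims are meant in the sense of Theorem~\ref{th.main}.

\subsection{Disks, balls and rods}
Let $O_j(t)=I_j(t)+R_jB$. Here $I_j(t)$ is a point or, if $d\ge3$, a segment of any length and orientation.

Let $\blr\notin I_j$, and let $n_0$ be the unit vector directed from the nearest point of $I_j$ to $\blr$. There is a unit vector $e$ orthogonal to the span of $I_j-\blr$ with $\langle e;\vec f\rangle\ge0$. Testing \eqref{clear} with $n=n_0\cos\delta+e\sin\delta$ gives $c^\delta(\blr,O_j)\ge\cos\delta\,\dist(\blr,I_j)-R_j$. Hence $K^\delta(O_j)\subset I_j+(R_j/\cos\delta)B$, and we obtain the following.

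\begin{claim}
Let $\omega>\Omega(\xi):=(1-\xi^2)^{-1/2}-1$. Suppose that $\dist(\blr(0),O_j(0))>\omega R_j$ for all $j$, and that $\dist(O_j(t),O_l(t))>\omega\max\{R_j,R_l\}$ for all $t$ and $j\ne l$. Then Law~I with $\cos\delta=1/(1+\omega)$ is safe and has a positive drift.
\end{claim}
So in space, the spacing between rods is governed by their thickness alone. For planar disks, \cite[Claim~1]{MHS} requires the relative spacing $\Upsilon(\xi)=\sqrt{(1+3\xi^2)/(1-\xi^2)}-1$, and $\Upsilon/\Omega\to4$ as $\xi\to0$.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$\xi$ & $1/4$ & $1/2$ & $1/\sqrt2$\\ \hline
$\Upsilon(\xi)$ & $12.5\%$ & $52.8\%$ & $123.6\%$\\ \hline
$\Omega(\xi)$ & $3.3\%$ & $15.5\%$ & $41.4\%$\\ \hline
\end{tabular}
\end{center}

\subsection{Segments perpendicular to the desired direction}
In the plane, the hatted obstacle of such a segment of length $2L$ is the isosceles triangle of height $L\tan\delta$ erected on it.

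\begin{claim}
Let $\gamma>\Gamma(\xi):=\xi/\sqrt{1-\xi^2}$. Suppose that the robot starts farther than $\gamma L$ from all the segments, and that any two segments whose projections on the $y$-axis meet are more than $\gamma L$ apart along $\vec f$. Then Law~I with $\tan\delta=\gamma$ is safe and has a positive drift.
\end{claim}
Claim~2 of \cite{MHS} asks for twice this spacing, and for a lateral margin as well. By Theorem~\ref{th.neg}iii), no $\gamma<\Gamma(\xi)$ is sufficient for any strategy.

\subsection{Fat obstacles with arbitrary gaps}
Theorem~\ref{th.mean} with $k=0$ and $\tan\delta=1/A$ gives the following.

\begin{claim}
Let $d=2$ and $A\ge1$. Suppose that the diameter of every obstacle is always at most $D$ and at most $A$ times its minimal width, and that \eqref{two} holds with $\xi\le\pi\kappa_0/(4A)$. Then Law~II is safe and $x(t)-x(0)\ge\pi\kappa_1vt/(4A)-MD$, however densely the obstacles are packed.
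\end{claim}

\section{Summary}
For convex obstacles, free hats ensure perpetual drift at the optimal rate in any dimension, and in the plane they are minimal among convex exclusion zones. For mean drift in the plane, it is enough that the hats of flat obstacles have bounded multiplicity, with a speed ratio of the optimal order. The exact constants in the latter result, and its extension to higher dimensions, remain open.

\appendix
\section{Proof of Theorem~\ref{th.main}}\label{app.a}
For a compact convex set $O$, we have $c^\delta(\blr,O)=\max_{n\in\cN_\delta}[\spr{n}{\blr}-h_O(n)]$. This function is convex in $\blr$, is $1$-Lipschitz in both $\blr$ and $O$, and is nonpositive on $O$. Every direction is within the angle $\delta$ of $\cN_\delta$, so $c^\delta(\blr,O)\ge|\blr|\cos\delta-\max_{q\in O}|q|$. In particular, $K^\delta(O)$ is compact and convex.

\begin{lem}\label{lem.hat}
Let $p\in K^\delta(O)$.

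{\bf a)} The ray $p+[0,\infty)\vec f$ meets $O$.

{\bf b)} If $\spr{n}{p}=h_O(n)$ for a unit vector $n$ with $\langle n;\vec f\rangle>-\cos\delta$, then $p\in O$.
\end{lem}
\pf a) Otherwise there is a unit vector $n$ with $\langle n;p+s\vec f\rangle>h_O(n)$ for all $s\ge0$. This forces $\langle n;\vec f\rangle\ge0$. Hence $n\in\cN_\delta$ and $c^\delta(p,O)>0$, a contradiction.

b) The concave function $n'\mapsto\spr{n'}{p}-h_O(n')$ on $\br^d$ vanishes at $n$ and is nonpositive near $n$. So it is nonpositive everywhere, which means that $p\in O$. \epf

For $j\in C_i$, put $c_j(\blr,t):=c^{\delta_i}(\blr,O_j(t))$.

\begin{lem}\label{lem.margin}
Under condition {\bf a)} of Theorem~\ref{th.main}, for every $T$,
\begin{equation}\label{margin}
\mu_T:=\inf\big\{\max\{c_j(\blr,t),c_l(\blr,t)\}:\ \blr\in\br^d,\ t\in[0,T],\ j\ne l\big\}>0 .
\end{equation}
\end{lem}
\pf For $N=1$, we have $\mu_T=\infty$. Otherwise the infimum is attained, by continuity and by the growth of $c_j$ at infinity. So it suffices to show that $K_j(t)\cap K_l(t)=\emptyset$.

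Suppose that $p$ lies in both sets. By Lemma~\ref{lem.hat}a), $p+s_j\vec f\in O_j(t)$ and $p+s_l\vec f\in O_l(t)$ for some $s_j,s_l\ge0$, say with $s_l\le s_j$. By convexity, $p+s_l\vec f\in K_j(t)$. This contradicts condition a). \epf

The next lemma shows that occlusions do not matter close to a hat.

\begin{lem}\label{lem.see}
Let $t\le T$ and $0<c_j(\blr,t)<\mu_T$. Then the points of $O:=O_j(t)$ visible from $\blr$ form a single facet $F$. Its clearance is $c_j(\blr,t)$, and any maximizer $n$ in \eqref{clear} for $F$ satisfies $\spr{n}{\blr}-h_O(n)=c_j(\blr,t)$.
\end{lem}
\pf The convex set $\{c_j(\cdot,t)<\mu_T\}$ contains $\blr$ and $O$. By \eqref{margin}, it misses the other obstacles. So on every ray from $\blr$ that meets $O$, the first point of $O$ is visible.

Let $q_0,q_1\in O$ be visible, let $q_s:=(1-s)q_0+sq_1$, and put
$$
g(s):=\max\{\lambda\ge1:\ q_s-\blr\in\lambda(O-\blr)\},\qquad s\in[0,1].
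$$
This function is concave and upper semicontinuous, hence continuous. The visible points $\blr+(q_s-\blr)/g(s)$ form a path from $q_0$ to $q_1$. So the visible part $F$ of $O$ is connected and is a facet.

Since $F\subset O$, its clearance is at least $c_j(\blr,t)>0$. Hence $\spr{n}{\blr-q}>0$ on $F$ for any maximizer $n$. Every point of $O$ has the form $\blr+\lambda(q-\blr)$ with $q\in F$ and $\lambda\ge1$. So the infima of $\spr{n}{\blr-q}$ over $F$ and over $O$ coincide, and both remaining claims follow. \epf

\medskip
{\bf PROOF OF THEOREM~\ref{th.main}.} In \eqref{law1}, write $\langle n;\vec f\rangle=-\cos\psi$ with $\delta_i\le\psi<\pi/2+\od_i$. Then
$$
\langle\vec v;\vec f\rangle=v\sin(\psi-\od_i)\ge v\sin(\delta_i-\od_i).
$$
In all other cases $\vec v=v\vec f$. This proves \eqref{drift}. Note also that $\spr{\vec v}{n}\ge v_o^i$ whenever a normal $n$ has been picked.

Put
\begin{equation}\label{period}
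b:=\min\Big\{\frac{\mu_T}{2},\ c_\ast,\ \min_jc_j(\blr(0),0)\Big\}>0,\qquad\theta_T:=\frac{b}{4v}.
\end{equation}
We show by induction over the sampling intervals that $c_j(\blr(t),t)\ge b/2$ for all $j$ and $t\le T$. Let this be true at a sampling instant $t_0$. Fix $j\in C_i$ and put $c:=c_j(\blr(t_0),t_0)$.

Suppose that $c\ge b$. By \eqref{one}, $c_j$ decreases along the trajectory at a rate of at most $2v$. So it stays at least $b/2$ during the interval.

Suppose that $b/2\le c<b$. By Lemma~\ref{lem.see}, $O_j$ has one facet, and its clearance is $c<c_\ast$. Any other facet lies on some $O_l$ with $l\ne j$, so its clearance is at least $c_l(\blr(t_0),t_0)\ge\mu_T>2c$. Thus the law picks the facet of $O_j$. For the chosen normal $n$, Lemma~\ref{lem.see} and \eqref{one} give, throughout the interval,
$$
c_j(\blr(t),t)\ge\spr{n}{\blr(t)}-h_{O_j(t)}(n)\ge c+\big(\spr{\vec v}{n}-v_o^i\big)(t-t_0)\ge c .
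$$
This completes the induction.

Limit motions exist by the Arzel\`a--Ascoli theorem. On every $[0,T]$, they inherit the inequalities $c_j\ge b/2$ and $x(t)-x(s)\ge\eta(t-s)$ for $t\ge s$. \epf

\section{Proof of Theorem~\ref{th.neg}}\label{app.b}
All three parts use the same response of the scene to the robot. Fix an angle $\alpha\in[0,\pi/2)$ and a delay $\theta>0$. Let $P$ be the nearest-point projection onto the ball $v_o\sin\alpha\,B$, and put
$$
w(t):=-v_o\cos\alpha\,\vec f+P\dot y(t),\qquad z(t):=\int_0^{(t-\theta)_+}w(s)\,ds .
$$
Since $\dot y\perp\vec f$, we have $|w|\le v_o$. For any strategy, these formulas define $z$ and $\blr$ successively on $[0,\theta],[\theta,2\theta],\dots$

The position of the robot relative to the initial scene is $\tilde p:=\blr-z$. Its undelayed counterpart is $p(t):=\blr(t)-\int_0^tw$. Denoting the components along and across $\vec f$ by subscripts, we have
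\begin{equation}\label{rel}
|p-\tilde p|\le v_o\theta,\qquad\dot p_x=\dot x+v_o\cos\alpha,\qquad|\dot p_y|=(|\dot y|-v_o\sin\alpha)_+ .
\end{equation}

\begin{lem}\label{lem.trap}
Let $\alpha=\delta\ge\od$, and let $\dot x\ge v\sin(\delta-\od)$ almost everywhere. Then $p_x$ increases to infinity. If moreover $c^\delta(p(t_1),O)<-v_o\theta$ for an obstacle $O$ of the initial scene and some $t_1$, the robot collides with this obstacle.
\end{lem}
\pf We have $|\dot y|\le v\cos(\delta-\od)$. Since $v_o=v\sin\od$, \eqref{rel} gives
$$
\dot p_x\ge v\sin\delta\cos\od>0,\qquad|\dot p_y|\le v\cos\delta\cos\od .
$$
Hence $\spr{n}{\dot p}\le0$ for every unit $n$ with $\langle n;\vec f\rangle=-\cos\delta$. For all such $n$ and all $t\ge t_1$, it follows that $\spr{n}{\tilde p(t)}<h_O(n)$.

The continuous function $c^\delta(\tilde p(t),O)$ is negative at $t_1$ and tends to infinity, so it vanishes at some later time. At that time, a maximizing $n$ must satisfy $\langle n;\vec f\rangle>-\cos\delta$. By Lemma~\ref{lem.hat}b), $\tilde p\in O$. \epf

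\medskip
{\bf PROOF OF THEOREM~\ref{th.neg}.} {\bf i)} At an interior point of $K^\delta(O)$, the clearance is negative. Apply Lemma~\ref{lem.trap} with $t_1=0$ and a small $\theta$.

{\bf ii)} The set $K^\delta(O)$ is the closure of its interior. So it has an interior point $p_\ast\notin Z$, and $a:=-c^\delta(p_\ast,O)>0$. By Lemma~\ref{lem.hat}a), the ray from $p_\ast$ along $\vec f$ meets $Z$. By convexity, the opposite ray misses $Z$.

Choose $\ell>0$ so that the start $p_\ast-\ell\vec f$ is outside $K^\delta(O)$. Let $e\perp\vec f$ be a unit vector. Add the two segments
$$
[\,p_\ast-(\ell+1)\vec f,\ p_\ast\,]\pm\ve e,
$$
where $\ve<a/3$ is so small that they miss $Z$. Each of them is its own hatted obstacle, as is seen from the normals $\pm e$, $\vec f$ and $n(\pm\delta)$.

Take $\alpha=\delta$ and $v_o\theta<\min\{1,a/3\}$, and suppose that the robot neither collides nor violates the drift bound. Since $p_x$ increases, $\tilde p$ cannot leave the channel between the segments through its left end. So at some time $t_1$ it reaches the right end, within $\ve$ of $p_\ast$. Then $c^\delta(p(t_1),O)\le-a+\ve+v_o\theta<-v_o\theta$, and Lemma~\ref{lem.trap} yields a collision.

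{\bf iii)} Pick $\lambda$ with $\tan\delta/\max\{k,\frac12\}<\lambda<s$. Pick $\ve,\theta>0$ so that
$$
1-2\ve-2v_o\theta\ge\lambda/s,\qquad v_o\theta\le s-\lambda .
$$
The robot starts at the origin. For $i=0,1,\dots$, put $x_i:=\tan\delta+i\lambda$. If $k\ge1$, row $i$ consists of the segments
$$
\{x_i\}\times[m+\ve,m+2-\ve],\qquad m\equiv i\pmod 2 .
$$
Their hatted obstacles are triangles of height $(1-\ve)\tan\delta<k\lambda$. They are disjoint within a row and miss the origin. So each point lies in at most $k$ of them.

If $k=0$, replace $\{x_i\}$ by $[x_i,x_i+2\tan\delta]$. The resulting rectangles are disjoint and are not $\delta$-flat, and their hats are the same triangles. In both cases, we retain only the finitely many obstacles that meet $2vTB$. The others cannot be reached by $\tilde p$ within the time $T$.

Take $\alpha=\od$. By \eqref{rel}, $|\dot p_y|\le v\cos^2\od$. Suppose that there is no collision, and that $\tilde p_x(T)\in[x_I,x_{I+1})$ for some $I\ge0$. When $\tilde p$ first reaches the line $x=x_i$, its ordinate is within $\ve$ of an integer of the same parity as $i$. Between consecutive lines, $p_y$ therefore changes by at least $1-2\ve-2v_o\theta\ge\lambda/s$. Hence $I\lambda/s\le vT\cos^2\od$, and
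$$
\tilde p_x(T)\le\tan\delta+\lambda+svT\cos^2\od .
$$
This also holds if $\tilde p_x(T)<x_0$. Finally, $x(T)\le\tilde p_x(T)-v_oT\cos\od+v_o\theta$ and $v_o\cos\od=v\cos^2\od\tan\od$, which gives \eqref{upper}. \epf

\section{Proofs of Proposition~\ref{pr.safe} and Theorem~\ref{th.mean}}\label{app.c}
Here $v=1$ and $v_o\le\nu\le\kappa_0\delta$. We write $a\lesssim b$ if $a\le Cb$ with an absolute constant $C$ that does not depend on $\kappa_0$. The constant $\kappa_0$ is taken so small that the finitely many comparisons of $\nu$ with $\delta$ made below are valid.

As a function of position and time, $\sigma$ is $1$-Lipschitz in $\blr$ and $\nu$-Lipschitz in $t$. It is positive everywhere, because the obstacles are disjoint.

We first study one bypass, of an obstacle $O(t)$. Time is counted from its start, $T$ is its duration, and $\Delta(t):=(X(t),Y(t))$. Let $Q(t):=O(t)+\rho(t)B$.

\begin{lem}\label{lem.follow}
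During a bypass, the motion is well defined, $O$ remains the only nearest obstacle, $0<\rho\le2\nu\sigma$, and $|\dot\rho|\le5\nu$. For any two times $s,t$ of the bypass,
\begin{equation}\label{key}
Q(t)\subset Q(s)+6\nu|t-s|B,\qquad\spr{n(\psi(s))}{\blr(t)-\blr(s)}\le6\nu|t-s| .
\end{equation}
During phases {\rm 2} and {\rm 3}, $\psi$ never falls by $\delta/4$ below an earlier value taken in these phases.
\end{lem}
\pf Outside $O(t)$, the right-hand side of \eqref{follow}, computed for this obstacle, is continuous and is locally Lipschitz in $\blr$. The gradient of the distance to $O(t)$ is $n(\psi)$, so $|\dot\rho-u|\le\nu$ almost everywhere. Hence $|\dot\rho|\le5\nu$.

If $\rho\le\nu\sigma$, then $\dot\rho\ge3\nu$. So $\rho$ cannot reach zero. If $\rho\ge2\nu\sigma$, then $\dot\rho\le-3\nu\le2\nu\dot\sigma$. So the inequality $\rho\le2\nu\sigma<\sigma$ persists, and $O$ remains the only nearest obstacle.

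The inclusion in \eqref{key} now follows from \eqref{two}. It implies the inequality, since $\blr(t)\in Q(t)$ and $n(\psi(s))$ is an outer normal to $Q(s)$ at $\blr(s)$.

If the last claim fails, there is an interval $[s,t]$ of following with the sign $+$ on which $\psi\in[\beta,\alpha]$, where $\psi(s)=\alpha$ and $\psi(t)=\beta=\alpha-\delta/4$. Adding the inequalities \eqref{key} for $(s,t)$ and $(t,s)$, we get
$$
\spr{n(\alpha)-n(\beta)}{\blr(t)-\blr(s)}\le12\nu(t-s).
$$
But on this interval,
$$
\spr{n(\alpha)-n(\beta)}{\tau(\psi)}=\sin(\alpha-\psi)+\sin(\psi-\beta)\ge\sin(\delta/4).
$$
So the left-hand side is at least $[\frac12\sin(\delta/4)-8\nu](t-s)$. This is a contradiction for small $\kappa_0$. \epf

For the bypassed obstacle, put
$$
a^\pm:=h_{O(0)}(n(\pm\delta))-\spr{n(\pm\delta)}{\blr(0)},\qquad a:=\min\{a^+,a^-\}.
$$

\begin{lem}\label{lem.bypass}
Every bypass ends, with $\psi(T)\in[3\pi/4,5\pi/4]$. Moreover, $T\lesssim D/\delta$, $|\Delta(t)|\lesssim D$ for $t\le T$, and
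\begin{equation}\label{net}
(-X(T))_+\lesssim\nu T,\qquad\delta|Y(T)|\lesssim X(T)_++\nu T .
\end{equation}
If phase {\rm 3} is skipped, then $\delta T\lesssim X(T)$. Otherwise $O$ is $\delta$-flat and $\delta T\lesssim a_++\rho_0$.
\end{lem}
\pf Apply \eqref{key} with the normal at time $0$ and with the normal at time $t$. This gives, respectively,
\begin{align}
X(t)&\ge-|Y(t)|\tan(\delta/8)-7\nu t&&\text{in all phases},\label{low}\\
X(t)&\le Y(t)\tan\psi(t)+7\nu t&&\text{in phase 1}.\label{up}
\end{align}
Since $\rho_0\le\nu D$, we also have $|\Delta(t)|\le2D+6\nu t$. Let $W$ be the extent of $Q(0)$ across $\vec f$, so that $2\rho_0\le W\le2D$.

{\it Phase 1.} Here $|\dot Y|\ge1/3$ and $|\dot X|\le\delta$. The total variation of $Y$ up to the level $Y_m$ is less than $3|Y_m|$. So if this level is reached, this happens at a time $t\le9|Y_m|$. By \eqref{key}, $|Y_m|\le W+54\nu|Y_m|$, whence $|Y_m|\le10W/9$. Thus only finitely many levels are reached. If $Y_m$ is the last of them, then $T_1\le18|Y_m|$; if there is none, then $T_1\le3\rho_0$. In either case,
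\begin{equation}\label{t1w}
T_1\le20W .
\end{equation}

Let $t$ be the time at which a level $Y_m$ is reached, and let $\pm$ be the sign of $Y_m$. By \eqref{key} and \eqref{up},
\begin{align*}
a^\pm+\rho_0+6\nu t&\ge\spr{n(\pm\delta)}{\Delta(t)}=|Y_m|\sin\delta-X(t)\cos\delta\\
&\ge|Y_m|\big[\sin\delta-\cos\delta\tan(\delta/2)\big]-7\nu t=|Y_m|\tan(\delta/2)-7\nu t .
\end{align*}
Hence $a^\pm+\rho_0\ge\delta|Y_m|/4$. If at least two levels are reached, we apply this to the last two, which have opposite signs. Otherwise $T_1\le18\rho_0$. In either case,
\begin{equation}\label{t1a}
\delta T_1\lesssim a_++\rho_0 .
\end{equation}

{\it Phases 2 and 3.} By symmetry, let $\psi(T_1)=\delta/2$. By Lemma~\ref{lem.follow}, $\psi\in[\delta/4,\pi-\delta/2]$ in phase~2. So $\delta\lesssim\dot X$ there, and
\begin{equation}\label{t2}
\delta(t-T_1)\lesssim X(t)-X(T_1)\le X(t)+\delta T_1 .
\end{equation}
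Together with $X(t)\le2D+6\nu t$ and \eqref{t1w}, this shows that phase~2 ends and that $T_2\lesssim D/\delta$.

In phase~3, $\psi\in[\pi-3\delta/4,5\pi/4]$, so $\dot Y\le-1/4$. Since $Y(T_2)\le T_2$, we get $T\le5T_2$. This proves all the claims that precede \eqref{net}.

{\it Phase 3 is skipped.} Then $\delta T_1\le100X(T)$, and \eqref{t2} gives $\delta T\lesssim X(T)$. This implies \eqref{net}, since $|Y(T)|\le T$.

{\it Phase 3 is not skipped.} Then \eqref{t2} gives $T\le5T_2\lesssim T_1$. So $\delta T\lesssim a_++\rho_0$ by \eqref{t1a}. To prove \eqref{net}, we distinguish three cases.
\begin{itemize}
\item If $Y(T)=0$, the claim follows from \eqref{low}.
\item If $Y(T)>0$, then $\psi(T)=5\pi/4$. With the normal at time $T$, \eqref{key} gives $0<Y(T)\le X(T)+9\nu T$, which implies the claim.
\item If $Y(T)<0$, then $T=T_2$. Let $t'$ be the last time in $[T_1,T_2]$ at which $Y=0$. If there is none, let $t':=T_1$. Then $Y(T_1)<0$, and \eqref{low} and \eqref{up} give $|Y(T_1)|[\tan(\delta/2)-\tan(\delta/8)]\le14\nu T$. In both cases $\delta|Y(t')|\lesssim\nu T$, and so $(-X(t'))_+\lesssim\nu T$ by \eqref{low}. After $t'$, we have $\delta|\dot Y|\le\delta\lesssim\dot X$. Integration gives the claim.
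\end{itemize}

It remains to show that $O$ is $\delta$-flat when phase~3 is not skipped. Suppose that it is not. As $\tan\delta\le1$, the projection $[x_-,x_+]$ of $Q(0)$ on the $x$-axis then has length at least $W\tan\delta$.

Test the supporting line of $Q(0)$ at $\blr(0)$ against a leftmost point of $Q(0)$. Test the supporting line of $Q(T_2)$ at $\blr(T_2)$ against a rightmost point of $Q(0)$, using \eqref{key}. We obtain
$$
x(0)\le x_-+W\tan(\delta/8),\qquad x(T_2)\ge x_+-W\tan(\delta/2)-10\nu T_2 .
$$
Since $\tan(\delta/8)+\tan(\delta/2)\le\frac58\tan\delta$, \eqref{t1w} yields
$$
X(T_2)\ge\tfrac38W\tan\delta-10\nu T_2\ge\tfrac3{160}\delta T_1-10\nu T_2 .
$$
As $T_2\lesssim T_1$, this is at least $\delta T_1/100$ for small $\kappa_0$. So phase~3 would have been skipped, a contradiction. \epf

\medskip
{\bf PROOF OF PROPOSITION~\ref{pr.safe}.} A step is collision-free, because distances change at a rate of at most $2$. A bypass is collision-free and has finitely many switches by Lemmas~\ref{lem.follow} and \ref{lem.bypass}. It is always followed by a step under R2.

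Suppose that the decision times accumulate at $t_\ast<\infty$. Then the durations of the steps tend to zero, so $\rho(t)\to0$ as $t\to t_\ast$. Meanwhile $\sigma$ stays bounded away from zero. So for $t$ near $t_\ast$, we have $\rho<\nu\sigma$, and the nearest obstacle is always the same.

Every step then has $\spr{\vec v}{n}\ge4\nu$, where $n=n(\psi)$ is taken at its start. The supporting line of the obstacle with the normal $n$ moves at a speed of at most $\nu$. So the step does not decrease $\rho$. Neither does a bypass, since $\dot\rho\ge3\nu$ while $\rho\le\nu\sigma$. This contradicts $\rho\to0$. \epf

\medskip
We now charge the time spent in bypasses to the hats. For $\blr\notin O_i(t)$, let $n(\psi_i)$, $\psi_i\in(-\pi,\pi]$, be the unit vector directed from the nearest point of $O_i(t)$ to $\blr$. Put
$$
a_i(\blr,t):=\min_\pm\big[h_{O_i(t)}(n(\pm\delta))-\spr{n(\pm\delta)}{\blr}\big].
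$$
Let $\varphi_i:=(a_i)_+$ if $O_i$ is $\delta$-flat and $|\psi_i|<\delta$, and let $\varphi_i:=0$ otherwise. Put $\Phi:=\sum_i\varphi_i$ and $\|(X,Y)\|:=|X|+\delta|Y|$.

\begin{lem}\label{lem.pot}
{\bf a)} If $\varphi_i(\blr,t)>0$, then $\blr\in K^\delta(O_i(t))$ and $\varphi_i(\blr,t)\le D$. So at most $k$ of the $\varphi_i$ are positive at any point, and $0\le\Phi\le kD$.

{\bf b)} Let a continuous path in space-time join $(\blr_0,t_0)$ to $(\blr_1,t_1)$ and avoid $O_i$. If $\|\blr_1-\blr\|+\nu|t_1-t|\le L$ along the path, then $\varphi_i(\blr_1,t_1)-\varphi_i(\blr_0,t_0)\le L$.
\end{lem}
\pf a) The unit vectors $n$ with $\spr{n}{\blr}>h_{O_i(t)}(n)$ form an arc of the circle. This arc contains $n(\psi_i)$ and neither of $n(\pm\delta)$, so it misses $\cN_\delta$. Hence $\blr\in K^\delta(O_i(t))$. By Lemma~\ref{lem.hat}a), $O_i(t)$ contains a point $q$ with $\spr{n(\pm\delta)}{q-\blr}\le0$. So $a_i\le D$.

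b) The function $\varphi_i$ is continuous outside $O_i$, because $a_i<0$ when $|\psi_i|=\delta$. We may assume that $\varphi_i(\blr_1,t_1)>0$. Trace the path backwards until $\varphi_i$ vanishes or the initial point is reached. On this closed piece, $\varphi_i=a_i$. Between its ends, $a_i$ changes by at most $L$. \epf

\medskip
{\bf PROOF OF THEOREM~\ref{th.mean}.} Safety follows from Proposition~\ref{pr.safe}. Split the trajectory into {\it pieces}, each of which is a step or a bypass. For a piece, let $T$ be its duration and $\Delta=(X,Y)$ its total displacement. Let $\varphi^\circ$ be the initial value of $\varphi_j$ if the piece is a bypass of $O_j$, and let $\varphi^\circ:=0$ for a step.

Every step satisfies $\delta T\lesssim X$ by R1 and R2. So \eqref{net} holds for all pieces, and $\|\Delta\|\lesssim X_++\nu T$.

{\it Change of the potential.} We claim that over every piece,
\begin{equation}\label{pot}
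\Phi_{\rm end}-\Phi_{\rm start}+\varphi^\circ\le Ck\,(X_++\nu T)
\end{equation}
with an absolute constant $C$. For a step, apply Lemma~\ref{lem.pot}b), along the trajectory, to the at most $k$ indices for which $\varphi_i$ is positive at the end.

For a bypass of $O_j$, we have $\varphi_j=0$ at the end, since $\psi(T)\in[3\pi/4,5\pi/4]$. So it suffices to join the two ends of the bypass by a path that avoids all the other obstacles and has $L\lesssim\|\Delta\|+\nu T$. This path may pass through $O_j$.

If $T\le\sigma(0)/4$, the straight segment in space-time will do. Otherwise $\rho_0\le\nu\sigma(0)\le4\nu T$, and so $\rho(T)\le9\nu T$. In this case, the path has four parts:
\begin{enumerate}
\item at time $0$, it goes straight from $\blr(0)$ to the nearest point of $O_j(0)$;
\item for $t\in[0,T]$, it follows the point of $O_j(t)$ nearest to $\blr(0)$, which is continuous in $t$;
\item at time $T$, it goes straight, inside $O_j(T)$, to the point of $O_j(T)$ nearest to $\blr(T)$;
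\item at time $T$, it goes straight to $\blr(T)$.
\end{enumerate}
Parts 1 and 4 avoid the other obstacles because $\rho<\sigma$, and parts 2 and 3 lie in $O_j$. The whole path stays within $9\nu T$ of the segment $[\blr(0),\blr(T)]$. This proves \eqref{pot}.

{\it Duration of a piece.} A bypass is followed by a step along $\vec f$ of length $X'=\rho(T)/4\ge(\rho_0-5\nu T)/4$. If phase~3 is not skipped, the obstacle is $\delta$-flat, and $a_+=\varphi^\circ$ in Lemma~\ref{lem.bypass}. Putting $X':=0$ for steps, we see that every piece satisfies
\begin{equation}\label{cost}
\delta T\lesssim X_++X'+\varphi^\circ+\nu T .
\end{equation}

{\it Summation.} Let $t$ be the end of a step, and let $S$ be the sum of $X_+$ over all the pieces in $[0,t]$. The sum of $X'$ over these pieces is at most $S$. By \eqref{pot} and Lemma~\ref{lem.pot}a), the sum of $\varphi^\circ$ is at most $kD+Ck(S+\nu t)$. So \eqref{cost} gives
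$$
\delta t\lesssim(k+1)(S+\nu t+D).
$$
By \eqref{net}, $S-[x(t)-x(0)]\lesssim\nu t$. Hence, with absolute constants $C_1,C_2>0$,
$$
x(t)-x(0)\ge\frac{\delta t}{C_1(k+1)}-C_2\nu t-D .
$$
Recall that $\nu=\kappa_0\delta/(k+1)$. For $\kappa_0\le1/(2C_1C_2)$, we obtain \eqref{mean} at the ends of steps, with $\kappa_1=1/(2C_1)$.

An arbitrary time $t$ is separated from the last end of a step, or from $0$, by at most one bypass and a part of one step. By Lemma~\ref{lem.bypass}, this takes time $\lesssim D/\delta$ and changes $x$ by $\lesssim D$. Both are absorbed by the term $MD$. \epf

\end{document}
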